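# Distributed $k$-Center Clustering with Outliers: An Optimal 4-Approximation on Arbitrarily Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-center clustering with $z$ outliers when $n$ points of a general metric are already spread over $m$ machines and each machine sends one summary. Malkomes et al. gave a 13-approximation for this two-round MapReduce setting. We give a randomized polynomial-time 4-approximation that uses at most $k$ centers and discards at most $z$ points. Each machine sends $O(z+k\log^7 n)$ words. The ratio is optimal in the distance-oracle model, where any smaller ratio requires sending $\Omega(n)$ points. Randomization is also necessary: in that model, a deterministic ratio below 7 requires summaries of $\Omega(kz)$ points. Deterministically, we obtain ratio 8 with $O(k+z)$ words per machine and ratio 4 with $O(k(z+1))$ words.

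## 1 Introduction

Large datasets are often stored on many machines before anyone decides to cluster them. Moving the data is expensive, and the way it was divided is outside the algorithm's control. A natural approach is to let each machine summarize its own points once and to cluster the summaries.

In the $k$-center problem we choose $k$ input points so that every point is close to one of them. The best polynomial-time ratio is 2 unless P=NP [9, 14]. One corrupted point can determine the objective, so Charikar et al. [5] allowed $z$ points to be discarded and gave a 3-approximation. Linear programming later gave ratio 2 [3, 13].

Malkomes et al. [18] considered both problems in two MapReduce rounds on data that is already partitioned. They proved ratio 4 without outliers and ratio 13 with outliers. The second algorithm communicates $O(m(k+z)\log n)$ data (their Proposition 4.1). Linear dependence on $z$ is unavoidable [12].

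Later work changed the setting in several ways. Guha, Li and Zhang [11] used interaction with the coordinator to obtain a constant ratio with $\tilde O(mk+z)$ communication. Guo and Li [12] removed the dependence on $z$, using four rounds, ratio $24(1+\epsilon)$ and $(1+\epsilon)z$ outliers. The algorithms of Im and Moseley [15] use communication polynomial in $n$. Ceccarello et al. [2] reached ratio $3+\epsilon$ with summaries exponential in the doubling dimension; see also [1]. For general metrics, an arbitrary fixed partition and one summary of size $\tilde O(k+z)$ per machine, we know of no published ratio below 13.

This leaves two questions. What is the best ratio in that setting? Must it be worse with outliers than without?

**Contributions.** We answer both questions. All our algorithms run in polynomial time, work for every partition, and need no estimate of the optimum. We begin with deterministic algorithms.

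**Theorem 1.1.** *There are deterministic two-round MapReduce algorithms for $k$-center with outliers with (a) ratio 8 and $O(m(k+z))$ words of communication, and (b) ratio 4 and $O(mk(z+1))$ words of communication. The memory per machine is $O(n/m)$ plus the communication bound.*

Our main result reaches ratio 4 with summaries of nearly linear size.

**Theorem 1.2.** *There is a randomized two-round MapReduce algorithm that, with probability at least $1-1/n$, returns a 4-approximation for $k$-center with outliers. It communicates $O(m(z+k\log^7 n))$ words and uses $O(\max\{n/m,\ m(z+k\log^7 n)\})$ words of memory on each machine.*

Finally, we show that the ratio cannot be improved and that the randomness cannot be removed.

**Theorem 1.3.** *The following hold in the distance-oracle model of Section 2.*

*(a) Let $k\ge2$, $z\ge0$, $m\ge40$ and $n/m\ge k+z$. Every algorithm that sends at most $n/50$ points in total has, on some input, ratio at least 4 with probability more than $1/2$.*

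*(b) Let $k,z\ge5$, $m\ge7$ and $n/m=(k-4)q$ for an integer $q>2z$. Every deterministic algorithm in which each machine sends at most $(k-4)(z-4)/6$ points has ratio at least 7.*

## 2 Preliminaries

**MapReduce.** Machine $i$ holds a set $U_i$ of $n/m$ points and knows $n,k,z$. In the first round it sends a message to machine 1, the *coordinator*. In the second round the coordinator chooses the centers. A word holds a point, a distance, or $O(\log n)$ bits. Our algorithms also accept unequal parts, with $\max_i|U_i|$ replacing $n/m$ in the memory bounds.

For lower bounds we use the *distance-oracle model*, analogous to the streaming model of [10]. Machine $i$ sees the labels and distances within $U_i$, and shared random bits. It sends some of its points and an arbitrarily long string. The coordinator learns the strings and all distances between sent points, and may output any $k$ labels. Its own points count as sent, free of charge. Our algorithms and those of [18] fit this model.

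**$k$-center with outliers problem.** Let $U=\bigcup_iU_i$ have metric $d$, and assume $k\ge1$ and $k+z\le n$. The cost of a set $X\subseteq U$ of at most $k$ centers is the least $R$ such that at least $n-z$ points lie within distance $R$ of $X$. Fix an optimal solution, of cost OPT, with clusters $O_1,\dots,O_k$. The points of $O=\bigcup_jO_j$ are *inliers*, and the other $z$ points are *outliers*. Each $O_j$ has diameter at most $2\mathrm{OPT}$.

**Sequential algorithms.** A summary may omit the optimal centers, but each optimal cluster still forms a clique in a suitable threshold graph. Algorithm 1 needs only these cliques. Its scan is the filtering step of [3, 13]. Turning a failed scan into a separating inequality is the round-or-cut idea of [4]. We use the perceptron update [20] in place of the ellipsoid method, which keeps the memory linear.

**Algorithm 1** DOMINATE$(G,w,k,y)$, for a graph $G$ on $V$ with positive vertex weights $w$

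1. If $y<1/2$, fail. Replace $w$ by $\min(w,y)$ and set $\sigma=0\in\mathbb R^V$.
2. Repeat steps 3–5 at most $\lfloor8|V|^3y^2\rfloor+1$ times, and then fail.
3. Scan $V$ in nondecreasing order of $\sigma$. On meeting an unassigned vertex $v$, make it a *head*, and assign $v$ and its unassigned neighbors to $v$. Let $W(v)$ be the weight assigned to $v$, which is zero for non-heads.
4. Let $X$ be the $k$ heads of largest $W$, or all heads if there are fewer. If $W(V\setminus X)<y$, return $X$.
5. Set $\sigma=\sigma+W-w$.

**Lemma 2.1.** *If DOMINATE returns $X$, the vertices neither in $X$ nor adjacent to $X$ have total weight less than $y$. It does return a set if $k$ cliques cover all vertices except for weight at most $y-1/2$.*

*Proof.* Capping the weights does not change which sets weigh less than $y$, or their weights. The first claim follows.

Let $Z$ be the set left uncovered by the cliques, and let $h=W-w$ in an iteration that does not return. Heads are pairwise non-adjacent, so at most $k$ of them lie outside $Z$. Hence $W(Z)\ge W(V\setminus X)\ge y$, and $h(Z)\ge1/2$.

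Each vertex is assigned to a head whose $\sigma$-value is no larger than its own, so $\langle\sigma,h\rangle\le0$. Also $\|h\|^2\le\|W\|^2+\|w\|^2\le2|V|^2y^2$. After $j$ such iterations,
$$j/2\le\sigma(Z)\le\sqrt{|V|}\,\|\sigma\|\le\sqrt{2j|V|^3y^2}.$$
Thus $j\le8|V|^3y^2$. $\square$

For a multiset $S$ of points, $G_R(S)$ denotes the graph joining members of $S$ at distance at most $R$.

**Probabilistic and spectral tools.** Besides scalar Chernoff–Hoeffding bounds, we use four known results.

- **(F1)** [8] If $Y$ is a sum of independent nonnegative variables, each of mean at most 1, then $\Pr[Y<\mathbb EY+1]\ge1/13$.
- **(F2)** [7, Theorem 12] If $s\ge3$ and $1/s\le p<1-1/s$, then $\Pr[\mathrm{Bin}(s,p)>sp+1]\ge0.037$.
- **(F3)** [21] Let $Y_j$ be independent symmetric matrices of dimension at most $n$, with $0\preceq Y_j\preceq I/r$ and $\sum_j\mathbb EY_j\succeq\gamma I$. Then $\sum_jY_j\succeq\gamma I/2$, except with probability at most $ne^{-\gamma r/8}$.
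- **(F4)** (Cheeger's inequality; see [6].) In a weighted graph without isolated vertices, define the quotient of a nonconstant function $\phi$ as
$$\frac{\sum_{\text{edges }uv}w_{uv}(\phi(u)-\phi(v))^2}{\min_c\sum_v\deg(v)(\phi(v)-c)^2}.$$
The least quotient is the *spectral gap*. If $\phi$ has quotient at most $\theta$, some threshold cut of $\phi$ has weight at most $\sqrt{2\theta}$ times the smaller volume (sum of degrees) of its two sides.

## 3 Deterministic Algorithms in MapReduce

Algorithm 2 has a parameter $t\in\{1,z+1\}$. For $t=1$ it selects the same points as [18]. Requiring several nearby representatives is an idea from fault-tolerant $k$-center [17]. Keeping $z+1$ of them to withstand outliers appears in the streaming algorithm of [19].

**Algorithm 2** GREEDY-DOMINATE$(U,k,z,t)$

1. Machine $i$ chooses $\min\{kt+z,|U_i|\}$ points one at a time. It always takes an unchosen point whose $t$-th nearest chosen point is farthest. This distance is infinite while fewer than $t$ points are chosen.
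2. In version (a), $t=1$. Each point $u$ is assigned to one nearest chosen point $c(u)$, with chosen points assigned to themselves. The weight of a chosen point is the number of points assigned to it. In version (b), $t=z+1$ and all weights are 1.
3. The coordinator receives the set $S$ of chosen points and their weights $w$. It runs DOMINATE$(G_R(S),w,k,z+1)$ for the distances $R\ge0$ occurring in $S$, in increasing order, and outputs the first set returned.

**Lemma 3.1.** *Every unchosen point of $U_i$ has $t$ chosen points of $U_i$ within distance $2\mathrm{OPT}$.*

*Proof.* Suppose $u$ does not. By the greedy rule, every chosen point had fewer than $t$ earlier chosen points within $2\mathrm{OPT}$. Appending $u$ gives a sequence of $kt+z+1$ points with this property. Some $O_j$ contains $t+1$ of them, and the last of these violates the property. $\square$

**Proof of [Theorem 1.1]** (a) By Lemma 3.1, each set $\{c(u):u\in O_j\}$ has diameter at most $6\mathrm{OPT}$. The rest of $S$ represents only outliers and so weighs at most $z$. By Lemma 2.1 the algorithm stops with $R\le6\mathrm{OPT}$. Weights are integers, so it leaves weight at most $z$ uncovered. Its cost is at most $R+2\mathrm{OPT}\le8\mathrm{OPT}$.

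(b) Applying Lemma 2.1 to the sets $S\cap O_j$ shows that the algorithm stops with $R\le2\mathrm{OPT}$. At most $z$ points of $S$ are farther than $R$ from the output. Every unsent point has $z+1$ points of $S$ within $2\mathrm{OPT}$, and one of them is within $R$ of the output. The cost is therefore at most $4\mathrm{OPT}$.

The resource bounds follow by computing distances on demand. $\square$

## 4 A 4-Approximation with Nearly Linear Summaries

For intuition, suppose a machine could divide its points into a few groups of diameter $2\mathrm{OPT}$ and replace each group by a weighted random sample. The expected weight of the sampled outliers, over all machines, would be $z$. Exceeding $z$ even slightly is not allowed. However, (F1) confines the excess, with constant probability, to the weight of a single sample. One carefully placed center can make up for that much.

Finding such groups is a clique cover problem, which is NP-hard in general. We use fractional expanders in their place, and show that they can also be replaced by independent samples with no loss of weight.

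We may assume that $n$ exceeds a sufficiently large constant, since otherwise all points can be sent. Set
$$\gamma=(128\log_2(2n))^{-2},\qquad r=\lceil480\gamma^{-2}\ln n\rceil,\qquad T=\lceil800\ln n\rceil.$$

A *piece* $g$ on machine $i$ is a nonzero nonnegative matrix $F_g$ on $U_i\times U_i$. Its row sums are $\mu_g$, its column sums are $\nu_g$, and its total *mass* is $M_g$. We create two kinds of pieces. A *singleton* has one nonzero entry, on the diagonal. A *proper piece of radius $\rho$* comes with a number $\Delta_g>0$ and satisfies:

- **(P1)** $F_g(u,a)>0$ implies $d(u,a)\le\rho$.
- **(P2)** $F_g(u,a)\le\mu_g(u)\nu_g(a)/\Delta_g$.
- **(P3)** The bipartite graph with weights $F_g$, on the nonzero rows and columns, has spectral gap at least $\gamma$.

Summing (P2) over the nonzero entries of a column gives
$$\mu_g(\{u:d(u,a)\le\rho\})\ge\Delta_g\quad\text{whenever }\nu_g(a)>0.\tag{1}$$
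In particular $M_g\ge\Delta_g$.

Algorithm 3 builds the pieces. Its step 5 is a form of the recursive spectral decomposition of [16].

**Algorithm 3** DECOMPOSE$(U_i,\rho)$

1. Set $b(u)=1$ for all $u\in U_i$. While $B:=b(U_i)>1/(2n)$, perform steps 2–6.
2. Let $\mathrm{cap}(u,a)$ be $8k\,b(u)b(a)/B$, rounded down to a multiple of $\eta=1/(16n^4)$.
3. Start with $f=0$. Scan the ordered pairs $(u,a)$ with $d(u,a)\le\rho$, including $u=a$, in a fixed order. Raise $f(u,a)$ until it equals $\mathrm{cap}(u,a)$, or row $u$ sums to $b(u)$, or column $a$ sums to $b(a)$.
4. If $f$ has total mass less than $B/8$, draw $u$ with probability $b(u)/B$. Create a singleton at $u$ of mass $b(u)$ and set $b(u)=0$. Abort if $4z+\lceil32\ln n\rceil$ singletons now exist. Otherwise start the next iteration.
5. If $f$ has mass at least $B/8$, view it as a bipartite graph on two copies of $\{u:b(u)>0\}$, each copy of $u$ having budget $b(u)$. Start with one part and apply these rules until neither applies:
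   - Delete a vertex whose degree inside its part is less than $1/64$ of its budget.
   - If no deletion applies, search each part for a cut of weight at most $2\sqrt\gamma$ times the smaller volume, and split along one if it is found.
6. For each remaining part, let $h$ be the restriction of $f$ to it. Create the proper pieces $h/2$ and $h^{\mathsf T}/2$, both with $\Delta_g=B/(2^{16}k)$. Subtract their row sums from $b$.

The search in step 5 uses the power method and (F4). It finds a cut whenever the part has spectral gap below $\gamma$; see the Complexity section of the supplementary material.

For a proper piece, let $s_g$ be the power of two in $[rM_g/\Delta_g,\,2rM_g/\Delta_g)$. For a singleton, let $s_g=1$. A *sample of $g$* consists of $s_g$ independent draws from $\nu_g/M_g$, each with weight $\ell_g=M_g/s_g$. For proper pieces, $s_g\ge r$ and $\ell_g\le\Delta_g/r$.

**Algorithm 4** SAMPLE-DOMINATE$(U,k,z)$

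*Round 1, on machine $i$:*

1. Run DECOMPOSE$(U_i,\rho)$ for the distances $\rho\ge0$ occurring in $U_i$, in increasing order. Keep the first run that does not abort, and send its radius $\rho_i$. If all runs abort, fail.
2. Send each singleton with its mass. For each proper piece, send $\ell_g$ and $T$ independent samples. Also send $s_g$ independent *test points* drawn from $\mu_g/M_g$.

*Round 2, on the coordinator:*

3. The $j$-th *trial* is the multiset consisting of the $j$-th sample of every proper piece and all singletons. Write $w$ for its weights. Set $\tau=n-z-1$ and $\rho=\max_i\rho_i$.
4. Let $\mathcal R$ contain $\rho$ and every value $d(p,q)$ or $d(p,q)/2$ that is at least $\rho$, where $p,q$ are received points. For $R\in\mathcal R$ in increasing order, try steps 5 and 6 on every trial $S$. Stop at the first output.
5. If DOMINATE$(G_R(S),w,k,w(S)-\tau)$ returns $X$, output $X$.
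6. Consider each proper piece $g$ and each $x\in S$ that has at least $r/2$ test points of $g$ within distance $2R$. Let $S'$ be $S$ without the sample of $g$. Let $S''$ consist of the members of $S'$ farther than $R$ from $x$. If DOMINATE$(G_R(S''),w,k-1,w(S')+2\ell_g-\tau)$ returns $X$, output $X\cup\{x\}$.

**Proposition 4.1.** *SAMPLE-DOMINATE runs in two rounds and polynomial time, within the communication and memory bounds of Theorem 1.2.*

We now state four lemmas and derive the theorem. The lemmas and the proposition are proved in the supplementary material. The first lemma says that the pieces account for almost all of the data.

**Lemma 4.2.** *In every run of DECOMPOSE, the proper pieces satisfy (P1)–(P3), and $\sum_{g\text{ proper}}M_g/\Delta_g=O(k\log n)$. Throughout the run, $b\ge0$ and*
$$\sum_g\mu_g(u)=\sum_g\nu_g(u)=1-b(u).$$
*With probability at least $1-n^{-4}$, machine $i$ obtains a radius $\rho_i\le2\mathrm{OPT}$.*

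From now on, fix the pieces of completed runs on all machines. Each machine leaves at most $1/(2n)$ unused mass, so summing over all pieces gives
$$\sum_g\mu_g(u)\le1\ \text{ for all }u,\qquad\sum_g\nu_g(O)\ge n-z-\tfrac12=\tau+\tfrac12.\tag{2}$$

The next lemma is Hall's condition for moving all of $\mu_g$ onto a sample along distances at most $\rho_i$. It has no error term.

**Lemma 4.3.** *With probability at least $1-3n^{-9}$, a sample of a piece $g$ on machine $i$ has the following property. For every $A\subseteq U_i$, the sampled points within distance $\rho_i$ of $A$ have total weight at least $\mu_g(A)$.*

The test points let the coordinator verify what one center covers.

**Lemma 4.4.** *For a proper piece $g$, with probability at least $1-n^{-8}$, the following holds for all balls $Q$ centered in $U$. If $\mu_g(Q)\ge\Delta_g$, then $Q$ contains at least $r/2$ test points of $g$. If $\mu_g(Q)<2\ell_g$, then it contains fewer than $r/2$.*

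The last lemma controls the inlier weight of a trial.

**Lemma 4.5.** *In a given trial, let $J_g$ count the draws from piece $g$ that are inliers. With probability at least $1/400$, one of the following holds:*

*(i) $\sum_g\ell_gJ_g\ge\tau+1/2$.*

*(ii) Some proper piece $g$ has $\nu_g(O)>0$ and $2\ell_g+\sum_{g'\ne g}\ell_{g'}J_{g'}\ge\tau+1/2$.*

**Proof of [Theorem 1.2]** There are $O(n^2\log n)$ pieces in total, and $(1-1/400)^T\le n^{-2}$. Hence, with probability at least $1-1/n$, we have $\rho\le2\mathrm{OPT}$, the conclusions of Lemmas 4.3 and 4.4 hold for all samples and pieces, and some trial satisfies (i) or (ii). Assume these events.

*An output found at radius $R$ costs at most $2R$.* Let $C$ be the set of points within $2R$ of the output. Apply Lemma 4.3 to each piece, with $A=U_i\setminus C$. Since $\rho_i\le R$, a point within $\rho_i$ of $A$ is farther than $R$ from the output. The sample has total weight $M_g$, so $\mu_g(C)$ is at least the weight of its points within $R$ of the output.

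In step 5 these weights sum to more than $\tau$, by Lemma 2.1. In step 6 they sum to more than $\tau-2\ell_g$ over the pieces other than the selected piece $g$, while Lemma 4.4 gives $\mu_g(C)\ge2\ell_g$. In both cases (2) gives $|C|>\tau$. As $|C|$ is an integer, $|C|\ge n-z$.

*An output is found at some $R\le2\mathrm{OPT}$.* Let $R$ be the largest member of $\mathcal R$ that is at most $2\mathrm{OPT}$. Received points within $2\mathrm{OPT}$ of each other are within $R$, and those within $4\mathrm{OPT}$ are within $2R$. Take a trial $S$ satisfying (i) or (ii). Each $S\cap O_j$ is a clique of $G_R(S)$.

Under (i), these cliques leave weight at most $w(S)-\tau-1/2$. Step 5 succeeds by Lemma 2.1.

Under (ii), choose an inlier $v$ with $\nu_g(v)>0$, say $v\in O_j$. If $S$ meets $O_j$, choose $x\in S\cap O_j$ and apply (1) to $v$. Otherwise choose $x$ in the sample of $g$ and apply (1) to $x$. Either way, the ball of radius $4\mathrm{OPT}$ around $x$ has $\mu_g$-mass at least $\Delta_g$. By Lemma 4.4 it contains at least $r/2$ test points, so step 6 considers $(g,x)$.

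In both cases $S''$ contains no point of $O_j$. The other $k-1$ cliques leave only outliers of $S'$ uncovered in $S''$. These have weight at most
$$w(S')-\sum_{g'\ne g}\ell_{g'}J_{g'}\le w(S')+2\ell_g-\tau-\tfrac12.$$
Step 6 therefore succeeds by Lemma 2.1.

The output costs at most $4\mathrm{OPT}$, and Proposition 4.1 supplies the resource bounds. $\square$

## 5 Lower Bounds

Both constructions use shortest-path distances truncated at a constant. Truncation preserves the triangle inequality.

**Proof of [Theorem 1.3(a)]** Machine 1 holds $k+z-2$ *isolated* points, along with ordinary ones. Divide the other machines as evenly as possible into *tight* and *loose* machines. Each class has at least $\max\{19,m/3\}$ machines. Join two points on the same tight machine by an edge of length 1, and every other pair of non-isolated points by an edge of length 2. Truncating distances at 4 gives the base instance.

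Choose a uniformly random point $c$ on the tight machines. Choose two distinct random loose machines, and a random point on each, called $u$ and $u'$. Modify the graph as follows:

- Remove the edges from $u$ and from $u'$ to machines other than their own.
- Join $u$ to $u'$ with length 1.
- Join $c$ with length 1 to every non-isolated point other than $u,u'$.

The centers $c$, $u$ and $k-2$ isolated points show that $\mathrm{OPT}\le1$. Distances within each machine are unchanged, as are distances between points outside $\{c,u,u'\}$. A point at distance less than 4 from $u$ or $u'$ is either $c$ or lies on one of their two machines. Call such a point *useful*.

Consider a solution of cost less than 4 with $j$ non-isolated centers. There are more than $z$ non-isolated points, so $j\ge1$. At least $z+j-2$ isolated points are discarded. Hence $j\le2$, and $u,u'$ cannot both be discarded. So some center is useful.

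Fix the algorithm's random bits. The messages are those of the base instance. With probability at least $1-3(n/50)/(n/3)=1-9/50$, none of $c,u,u'$ is sent, and the output equals the base output $X_0$. If $X_0$ has more than two non-isolated centers, it costs at least 4. Otherwise it contains a useful point with probability at most $2\cdot2/19$. The cost is therefore below 4 with probability at most $9/50+4/19<1/2$. Averaging over the random bits gives a fixed hard input. $\square$

**Proof of [Theorem 1.3(b)]** Each machine holds $k-4$ groups of $q$ points, with distance 7 between its groups. Distances inside a group are 1 on machine 1 and 2 elsewhere. This determines all messages. On each of machines $2,\dots,7$, select a group with at most $(z-4)/6$ sent points. These six groups form the *gadget*.

For each $j\le k-4$, the $j$-th groups that are outside the gadget form one component. In it, join each point of machine 1 to every other point with length 1.

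Let $V$ be any set of at most $z$ gadget points that contains all sent gadget points. Split the six groups into a block of four and a block of two, and split each block into two halves with equally many groups. Add these edges:

- length 2 within each gadget group;
- length 5 between points of $V$ in different groups;
- length 1 from one point outside $V$ in each half to all points outside $V$ in the other half of its block.

Truncate distances at 7. The distances within machines are as prescribed. The four distinguished gadget points, together with a point of machine 1 from each other component, cover $U\setminus V$ at radius 1. Thus $\mathrm{OPT}\le1$.

Points of $V$ in different groups are at distance exactly 5, because a path avoiding the length-5 edges has length at least $2+1+2$. So the coordinator's view, and hence its output $X$, does not depend on $V$ or on the blocks.

If $X$ misses one of the $k-4$ non-gadget components, its cost is 7. Otherwise it has at most four gadget points. Let $V$ consist of these and the sent gadget points, and choose the block of two groups to avoid $X$. That block has more than $z$ points outside $V$. Reaching any of them from $X$ takes length at least $5+2$, so the cost is again 7. $\square$

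## 6 Conclusion

With one summary per machine and an arbitrary fixed partition, the optimal ratio for $k$-center in the distance-oracle model is 4, with or without outliers. Randomized summaries attain it at size $\tilde O(k+z)$, whereas deterministic summaries need $\Theta(kz)$ points. The lower bounds do not cover algorithms that redistribute the input, interact further, or exploit special geometry.

Our results are theoretical. The constants in Theorem 1.2 are large, and its running time is a higher-degree polynomial than that of [18]. It remains open whether the logarithmic factors can be removed, and where between 7 and 8 the best deterministic polynomial-time ratio for linear summaries lies.

# Supplementary Material

## A 4-Approximation with Nearly Linear Summaries

**Proof of [Lemma 4.2]** Consider an iteration that reaches step 5. The vertex budgets sum to $2B$, and each degree is at most the vertex's budget. Deletions therefore remove edge weight at most $2B/64=B/32$.

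Charge each cut to its side with fewer vertices, at rate $2\sqrt\gamma$ per unit of budget. A vertex is charged at most $\log_2(2n)$ times. So cuts remove weight at most $4B\sqrt\gamma\log_2(2n)=B/32$. At least $B/16$ remains, and this is the total mass of the new pieces.

Property (P1) is immediate. Property (P3) holds because no further cut was found, and scaling and transposition preserve the gap. On its nonzero rows and columns, a new piece has $\mu_g(u)\ge b(u)/128$ and $\nu_g(a)\ge b(a)/128$. Hence its nonzero entries satisfy
$$F_g(u,a)\le\frac{4k\,b(u)b(a)}B\le\frac{2^{16}k}B\,\mu_g(u)\nu_g(a),$$
which is (P2).

At each point $u$, the new pieces have the same total row sum and total column sum. Both equal the average of the remaining degrees of the two copies of $u$, which is at most $b(u)$. This preserves the stated invariant, and so does step 4.

Each execution of step 6 multiplies $B$ by at most $15/16$, so there are $O(\log n)$ executions. Each contributes at most $2^{16}k$ to $\sum M_g/\Delta_g$.

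It remains to bound $\rho_i$. Let $\rho$ be the largest distance in $U_i$ that is at most $2\mathrm{OPT}$. Consider an iteration at this radius in which $f$ has mass less than $B/8$. Call $u$ *full* if its row or its column sums to $b(u)$. The full points have total $b$-mass less than $B/4$.

Let $K$ be the non-full points of $O_j\cap U_i$, and put $\Lambda=B/(8k)$. Every pair in $K\times K$ reached its cap. Since $n^2\eta\le\Lambda$,
$$b(K)\ge\sum_{u,a\in K}f(u,a)\ge b(K)^2/\Lambda-\Lambda.$$
This forces $b(K)\le2\Lambda$. Over the $k$ clusters, the non-full inliers thus have mass at most $B/4$, and the outliers have mass at least $B/2$.

So each draw in step 4 picks a new outlier with conditional probability at least $1/2$. An abort requires $z'=4z+\lceil32\ln n\rceil$ draws, of which at most $z\le z'/4$ are outliers. Its probability is at most
$$\Pr[\mathrm{Bin}(z',1/2)\le z'/4]\le e^{-z'/8}\le n^{-4}.\qquad\square$$

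**Proof of [Lemma 4.3]** The claim is trivial for a singleton. For a proper piece, drop the subscript $g$ and restrict the rows to the support of $\mu$. Let $a_1,\dots,a_s$ be the sample. Define the distributions $P_a(u)=F(u,a)/\nu(a)$. By (P2),
$$\ell P_a(u)\le\mu(u)/r.$$
For a set $A$, write $p_j=P_{a_j}(A)$ and $\beta=\min\{\mu(A),M-\mu(A)\}$. We prove two estimates that hold for all $A$ simultaneously.

First, $\hat\mu(u)=\ell\sum_jP_{a_j}(u)$ has mean $\mu(u)$. By the Chernoff bound, $|\hat\mu(u)-\mu(u)|\le\gamma\mu(u)/4$ for all $u$, except with probability at most $2ne^{-\gamma^2r/48}\le2n^{-9}$. Both $\mu$ and $\hat\mu$ have total mass $M$. Summing over $A$ or over its complement gives
$$\ell\sum_jp_j\ge\mu(A)-\gamma\beta/4.\tag{3}$$

Second, let $D=\mathrm{diag}(\mu)$ and
$$Y_j=\ell D^{-1/2}\big(\mathrm{diag}(P_{a_j})-P_{a_j}P_{a_j}^{\mathsf T}\big)D^{-1/2}.$$
Then $0\preceq Y_j\preceq I/r$ and $Y_j\sqrt\mu=0$. Any vector orthogonal to $\sqrt\mu$ has the form $y=D^{1/2}\phi$ with $\sum_u\mu(u)\phi(u)=0$. For such a vector, $y^{\mathsf T}Y_jy=\ell\,\mathrm{Var}_{P_{a_j}}(\phi)$.

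Extend $\phi$ to the columns by giving column $a$ the value $\mathbb E_{P_a}\phi$. Applying (P3) to this extension gives
$$\sum_j\mathbb E[y^{\mathsf T}Y_jy]=\sum_{u,a}F(u,a)\big(\phi(u)-\mathbb E_{P_a}\phi\big)^2\ge\gamma\min_c\sum_u\mu(u)(\phi(u)-c)^2=\gamma\|y\|^2.$$
Apply (F3) on the orthogonal complement of $\sqrt\mu$. Except with probability at most $ne^{-\gamma r/8}\le n^{-9}$, we have $\sum_jy^{\mathsf T}Y_jy\ge\gamma\|y\|^2/2$ for all such $y$. Taking $\phi=\mathbf 1_A-\mu(A)/M$ yields
$$\ell\sum_jp_j(1-p_j)\ge\frac\gamma2\,\mu(A)\Big(1-\frac{\mu(A)}M\Big)\ge\gamma\beta/4.\tag{4}$$

For $p\in[0,1]$ we have $\mathbf 1[p>0]\ge p+p(1-p)$. Adding (3) and (4) therefore gives $\ell\,|\{j:p_j>0\}|\ge\mu(A)$. By (P1), $p_j>0$ implies that $a_j$ is within $\rho_i$ of $A$. $\square$

**Proof of [Lemma 4.4]** The number $N$ of test points in $Q$ is binomial with mean $\mu_g(Q)/\ell_g$. In the first case the mean is at least $r$, so $\Pr[N<r/2]\le e^{-r/8}$. In the second case it is less than 2, so
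$$\Pr[N\ge r/2]\le e^{-r/2}\,\mathbb Ee^N\le e^{2(e-1)-r/2}\le e^{-r/8}.$$
There are at most $n^2$ distinct balls, and $n^2e^{-r/8}\le n^{-8}$. $\square$

**Proof of [Lemma 4.5]** Put $p_g=\nu_g(O)/M_g$. The variables $J_g\sim\mathrm{Bin}(s_g,p_g)$ are independent, and (2) gives $\sum_g\ell_gs_gp_g\ge\tau+1/2$. Call a piece *mixed* if $0<p_g<1$. Mixed pieces are proper. For other pieces $J_g$ is constant, so (i) holds surely if no piece is mixed.

Otherwise, let $g$ be a mixed piece maximizing $\kappa=\ell_g(1-p_g)$. For each draw from each mixed piece $g'\ne g$, consider the variable $(\ell_{g'}/\kappa)\,\mathbf 1[\text{the draw is an outlier}]$. These variables are independent, with means at most 1. By (F1), with probability at least $1/13$,
$$\sum_{g'\ne g}\ell_{g'}J_{g'}\ge\sum_{g'\ne g}\ell_{g'}s_{g'}p_{g'}-\kappa\ge\tau+\tfrac12-\ell_g(sp+1-p),\tag{5}$$
where $s=s_g$ and $p=p_g$. This event is independent of $J_g$. There are three cases.

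- If $p<1/s$, then $sp+1-p<2$, so (5) implies (ii).
- If $1/s\le p<1-1/s$, then (F2) gives $J_g>sp+1$ with probability at least $0.037$. Together with (5), this implies (i).
- If $p\ge1-1/s$, then $J_g=s\ge sp+1-p$ with probability at least $(1-1/s)^s\ge1/4$. Together with (5), this implies (i).

In every case the probability is at least $0.037/13>1/400$. $\square$

## Complexity

**Proof of [Proposition 4.1]** *Communication.* A machine sends $O(z+\log n)$ singletons. By Lemma 4.2, its proper pieces have $\sum_gs_g=O(rk\log n)$. Since $r=O(\log^5n)$, the $T$ samples and the test points take $O(k\log^7n)$ words.

*Precision.* After $j$ executions of step 6 of DECOMPOSE, all masses are multiples of $\eta2^{-j}$, and $j=O(\log n)$. Each $s_g$ is a power of two of polynomial size. All masses and weights therefore lie on a common grid of spacing $n^{-O(1)}$ and fit in $O(1)$ words. The same holds for the scores in DOMINATE.

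*First round.* There are at most $n^2$ radii, and each run has $O(z+\log n)$ iterations. Radii can be enumerated by rescanning the pairs. The matrix $f$ is never stored. Its entries can be listed whenever needed by replaying step 3, which keeps only $b$ and the current row and column sums. Part labels, degrees, threshold cuts and matrix–vector products then need $O(|U_i|)$ words.

To search a part for a cut, let $L$ be its normalized Laplacian. Take each coordinate vector in turn, project it orthogonally to $\sqrt{\deg}$, and multiply it $\Theta(\gamma^{-1}\log n)$ times by $I-L/2$. Suppose the gap is below $\gamma$. Then some starting vector has inner product at least $(2n)^{-1/2}$, in absolute value, with a unit eigenvector attaining the gap. Relative to that component, components with eigenvalue above $5\gamma/4$ shrink by an arbitrarily large polynomial factor. The final iterate thus has Rayleigh quotient at most $3\gamma/2$ and norm at least $n^{-O(1)}$. As $I-L/2$ is a contraction, $O(\log n)$-bit arithmetic keeps the quotient below $2\gamma$. Dividing the iterate by $\sqrt{\deg}$ and applying (F4) gives the required cut.

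Samples and test points are drawn as soon as a piece is created, and the piece is then forgotten. DECOMPOSE never uses these draws, so they remain independent conditional on the pieces. The first round therefore takes polynomial time and $O(|U_i|)$ words in addition to the message.

*Second round.* The coordinator makes polynomially many calls to DOMINATE. Each has $y\le z+1$, because $w(S)\le n$ and $2\ell_g\le M_g$. With distances computed on demand, each call takes polynomial time and memory linear in the received data. $\square$
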